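\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\D}{{}^{C}_{0}\mathrm{D}_s^q}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon_0}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A smooth fractional differential quasi-variational inequality with no exact or approximate trajectory from any initial value}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill

\noindent\textbf{Abstract}. This paper shows how far the smallness condition for nonlocal fractional differential quasi-variational inequalities can be relaxed once uniqueness is given up. Let $\eta_G<l_G$ be the strong monotonicity and Lipschitz constants of the operator, and let $l_K$ be the Lipschitz constant of the projections onto the moving constraint. For $l_K=\eta_G/l_G$ we construct a single system, with a planar state, compact constraints and $C^\infty$ data, whose quasi-variational inequality is solvable at every time and state but which has no trajectory. More precisely, for every order $q\in(0,1]$, every interval $[0,T]$ and every initial value, a pair that satisfies the inequality almost everywhere misses the differential equation by more than $10^{-3}$ on a set of positive measure. Hence no nonlocal condition and no small drift makes the system solvable. For $l_K>\eta_G/l_G$ the same happens with dynamics linear in the control. Consequently, for strongly monotone finite-dimensional problems with compact constraints, bounded dynamics, a contractive nonlocal term and state dimension at least two, existence is guaranteed exactly when $l_K<\eta_G/l_G$, and for control-affine dynamics exactly when $l_K\leq\eta_G/l_G$. The construction also yields a multi-agent optimization problem and a price control problem without equilibrium paths.

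\noindent\hrulefill

\section{Introduction}

A differential variational inequality (DVI for short) is a differential equation whose control must solve a variational inequality at each time. Pang and Stewart \cite{PS} obtained solutions with measurable controls for control-affine DVIs by passing to a differential inclusion with convex values. Wang et al. \cite{WTLH} studied such solutions when the constraint is a quasi-variational inequality (QVI for short), and Ke et al. \cite{KLO} considered DVIs of fractional order.

Recently, Wu et al. \cite{Wu} introduced the nonlocal fractional differential quasi-variational inequality (NFDQVI for short)
\begin{equation}\label{P}
\left\{
\begin{array}{l}
\D x(s)=f(s,x(s))+g(s,x(s),u(s)),\quad s\in I=[0,T],\\
u(s)\in \SOL(s,x(s)),\quad s\in I,\\
x(0)=x_0+\psi(x).
\end{array}
\right.
\end{equation}
Here $\D$ is the Caputo derivative of order $q\in(0,1]$, the mapping $K:\Omega\to2^\Omega$ has nonempty closed convex values, and $\SOL(s,x)$ is the set of all $u\in\Omega$ such that
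\begin{equation}\label{QVI}
u\in K(u),\qquad \langle G(s,x,u),u'-u\rangle\geq0\quad\mbox{for all } u'\in K(u).
\end{equation}
They assume that $G$ is $l_G$-Lipschitz and $\eta_G$-strongly pseudomonotone, and that the projection onto $K(u)$ is $l_K$-Lipschitz in $u$. Their theorems on unique solvability and Hyers-Ulam (H-U for short) stability rest on the condition
\begin{equation}\label{small}
2l_K^2\Big(l_G\sqrt{4l_G^2+2\eta_G^2}+2l_G^2+\eta_G^2\Big)<\eta_G^2 .
\end{equation}
When $\eta_G<l_G$, this reads $l_K<\eta_G/(c\,l_G)$ with $2.82<c<3.31$.

For static strongly monotone QVIs, the role of such a condition is understood. Nesterov and Scrimali \cite{NS} proved unique solvability for $l_K<\eta_G/l_G$, and Wachsmuth \cite[Theorem 3.6]{W} gave a linear example, with unbounded constraints, in which unique solvability fails at $l_K=\eta_G/l_G$. However, if $\Omega$ is a compact convex subset of a Euclidean space, then the QVI is solvable for every $l_K$, see Chan and Pang \cite{CP}. By analogy with Peano's theorem, one might expect that for such $\Omega$ and bounded finite-dimensional dynamics, dropping (\ref{small}) costs only uniqueness and the continuity of the control.

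The classical examples of nonexistence do not refute this expectation. Those of Godunov \cite{Go} and of H\'ajek and Johanis \cite{HJ} need an infinite-dimensional space. Upper semicontinuous inclusions with nonconvex values may be unsolvable (see \cite{AC}, and \cite{IKR} for recent sufficient conditions). But the usual example, $x'=-\sgn x$ with velocities $\{-1,1\}$ at the origin, depends on a gap in the velocity set, whereas the solution set of a continuous monotone variational inequality is convex. Moreover, a nonlocal condition does not prescribe $x(0)$, so excluding one initial value is not enough.

We show that the expectation fails completely at $l_K=\eta_G/l_G$. There are three contributions, the first two for arbitrary $0<\eta_G<l_G$.
\begin{itemize}
\item[(i)] At $l_K=\eta_G/l_G$ we construct one smooth, strongly monotone system with two state variables, two controls and compact constraints that has no trajectory for any $q$, $T$, $x_0$ and $\psi$. In fact, every pair with $u(s)\in\SOL(s,x(s))$ a.e. satisfies the lower bound
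$$\operatorname*{ess\,sup}_{s\in[0,T]}\big\|\D x(s)-g(u(s))\big\|>10^{-3},$$
although $\|g\|\leq\sqrt2$. For $l_K>\eta_G/l_G$, a system with six controls obeys the same lower bound with $g$ linear and $G(s,x,u)=G_0(s,x)+Au$ (Theorem \ref{main}). Thus the bound on $l_K$ in (\ref{small}) cannot be multiplied by $3.31$, even if only approximate solutions are wanted.
\item[(ii)] We deduce the exact existence thresholds for strongly monotone finite-dimensional problems with compact constraints, bounded dynamics, contractive $\psi$ and state dimension at least two (Corollary \ref{threshold}).
\item[(iii)] For each $q$ and $T$, we obtain instances of the two models of \cite[Section 5]{Wu} that have an equilibrium at every state and no equilibrium path (Theorems \ref{MAOP} and \ref{PCP}).
\end{itemize}

The idea is to use a periodic planar field that drives every curve into one of its singular points and holds it there, while all admissible velocities are bounded away from zero. The direction of this field winds around each singular point, so it is not generated by a continuous scalar control. We undo the winding on a thin set, and move this set so quickly that no H\"older curve can follow it. Realizing an inadmissible field by fast oscillation is an idea borrowed from relaxation theory \cite{AC} and convex integration \cite{Gr}. Here it is needed at all scales near the singular points, and the trapping has to withstand both the memory of the Caputo derivative and an arbitrary small forcing. The linear part of our QVI is, up to a rotation, Wachsmuth's example.

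Section 2 contains definitions and two auxiliary lemmas. Section 3 constructs a planar system with a scalar control and no approximate trajectory. Section 4 turns it into an NFDQVI and identifies the thresholds. Section 5 treats the two applications, and Section 6 concludes.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $|\cdot|_\infty$ for the maximum norm of $R^2$, $|E|$ for the Lebesgue measure of $E\subset R$, and $P_C$ for the projection onto a closed convex set $C$. Throughout,
$$\eps=10^{-3},\qquad M=26.$$
We use freely that $0.88<\Gamma(1+q)\leq1$ for $0<q\leq1$.

\begin{definition}
For $0<q\leq 1$ and a bounded measurable function $v$, let
$$\I_a^qv(t)=\frac1{\Gamma(q)}\int_a^t(t-s)^{q-1}v(s)\,ds .$$
We write $\D x=v$ if $x=x(0)+\I_0^qv$.
\end{definition}

\begin{definition}
Let $\varepsilon\geq0$. A pair $(x,u)$, with $\D x$ bounded and $u:I\to\Omega$ measurable, is an \emph{$\varepsilon$-solution} of NFDQVI (\ref{P}) if, for a.e. $s\in I$,
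$$\big\|\D x(s)-f(s,x(s))-g(s,x(s),u(s))\big\|\leq\varepsilon,\qquad u(s)\in\SOL(s,x(s)).$$
Nothing is required of $x(0)$. A \emph{solution} is a $0$-solution with $x(0)=x_0+\psi(x)$.
\end{definition}

\begin{remark}
The controls in \cite{Wu} are continuous. The solutions considered there are therefore solutions in our sense, and the solutions of the inequality system that defines H-U stability there are $\varepsilon$-solutions.
\end{remark}

\begin{definition}
Two functions $\sigma,\omega\in C^\infty(R\times R^2)$ form an \emph{admissible pair} if they and all their derivatives are bounded and $|\omega|\leq M\sigma$.
\end{definition}

For an admissible pair and $w\in[-M,M]$, at each point of $R\times R^2$ one has
\begin{equation}\label{scalarVI}
(\sigma w-\omega)(w'-w)\geq0\ \mbox{ for all } w'\in[-M,M]\quad\Longleftrightarrow\quad \sigma w=\omega .
\end{equation}
Indeed, both sides hold if $\sigma=0$, and otherwise one can take $w'=\omega/\sigma$. The next lemma is a standard device that goes back to Whitney.

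\begin{lemma}\label{smooth}
Let $O\subset R\times R^2$ be open and let $W:O\to[-M,M]$ be of class $C^\infty$. Then there is an admissible pair with $\sigma>0$ and $\omega=\sigma W$ on $O$.
\end{lemma}

\begin{proof}
Take nonnegative $\varphi_j\in C_c^\infty(O)$ such that the sets $\{\varphi_j>0\}$ cover $O$. Choose $c_j>0$ with $c_j(\|\varphi_j\|_{C^j}+\|\varphi_jW\|_{C^j})\leq2^{-j}$, and put $\sigma=\sum_jc_j\varphi_j$ and $\omega=\sum_jc_j\varphi_jW$.
\end{proof}

The following estimates are uniform in $q$. Their proof uses the known Poisson-type formula (\ref{poisson}), compare \cite{Bu}, which we verify for completeness.

\begin{lemma}\label{frac}
Let $0<q\leq1$ and $0\leq a<t\leq1$. Let $y$ be real-valued with $\D y=v$ and $|v|\leq1+\eps$ a.e. on $[0,t]$. Then
\begin{equation}\label{holder}
|y(t)-y(a)|\leq3(t-a)^q .
\end{equation}
Moreover, the following assertions hold.
\begin{itemize}
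\item[(i)] If $v\geq1-\eps$ a.e. on $[a,t]\setminus E$, then $y(t)-y(a)\geq-3\eps(t-a)^q-3|E|^q$.
\item[(ii)] If $B\geq0$ and $y(t)-y(s)\leq B+\frac1{10}(t-s)$ for all $s\in[0,a]$, then $\I_a^qv(t)\leq B+\frac3{10}(t-a)^q$.
\item[(iii)] If the hypotheses of (i) and (ii) both hold, then $(t-a)^q\leq2B+4|E|^q$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\Delta=t-a$. The function $(a-s)^{q-1}-(t-s)^{q-1}$ is nonnegative on $(0,a)$, and its integral there is at most $\Delta^q/q$. Hence
\begin{equation}\label{memory}
\big|y(t)-y(a)-\I_a^qv(t)\big|\leq\frac{(1+\eps)\Delta^q}{\Gamma(1+q)} .
\end{equation}
Since $|\I_a^qv(t)|$ has the same bound, (\ref{holder}) follows.

(i) On $[a,t]$ we have $v\geq1-\eps-2\cdot\mathbf 1_E$ a.e. As $(t-s)^{q-1}$ is nondecreasing in $s$,
\begin{equation}\label{push}
\I_a^qv(t)\geq\frac{(1-\eps)\Delta^q-2|E|^q}{\Gamma(1+q)} .
\end{equation}
Combining this with (\ref{memory}) gives (i).

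(ii) For $q=1$ take $s=a$. Let $q<1$, set $y(s)=y(0)$ for $s<0$, and consider the probability measure $d\mu(\xi)=\frac{\sin\pi q}{\pi}\frac{\xi^{-q}}{1+\xi}\,d\xi$ on $(0,\infty)$. For $L>0$, the substitution $\xi=L\theta/(1+L+\theta)$ gives
$$\int_0^L(L-\xi)^{q-1}d\mu(\xi)=(1+L)^{q-1}.$$
Using this with $L=(a-s)/\Delta$ for $0<s<a$, together with Fubini's theorem, we obtain
\begin{equation}\label{poisson}
y(t)=\int_0^\infty y(a-\Delta\xi)\,d\mu(\xi)+\I_a^qv(t).
\end{equation}
Therefore $\I_a^qv(t)\leq B+\frac1{10}\big(\Delta+\int_0^\infty\min\{\Delta\xi,1\}\,d\mu(\xi)\big)$. Now (ii) follows from $\Delta\leq\Delta^q$ and
$$\int_0^\infty\min\{\Delta\xi,1\}\,d\mu(\xi)\leq\frac{\sin\pi q}{\pi}\int_0^\infty\min\{\Delta\xi,1\}\,\xi^{-q-1}d\xi=\frac{\sin\pi q}{\pi q(1-q)}\Delta^q\leq2\Delta^q .$$

(iii) By (\ref{push}) and (ii), $(0.7-\eps)\Delta^q\leq B+2|E|^q$.
\end{proof}

\section{The nonsolvability of a system with a scalar control}

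Fix an odd $C^\infty$ function $\Sigma:R\to[-1,1]$ with $\Sigma(\xi)=1$ for $\xi\geq1/10$, and put
\begin{equation}\label{g0}
g_0(w)=\big(\Sigma(\cos w),\Sigma(\sin w)\big),\qquad\mbox{so that}\qquad |g_0(w)|_\infty=1\ \mbox{ for all } w\in R .
\end{equation}
For $0<r<1$ and $x\in R^2$, let $d_i(x)=\dist(x_i,r\Z)$ and $d(x)=\max\{d_1(x),d_2(x)\}$. Note that $d\leq r/2$. On $U_r=R^2\setminus r\Z^2$ define
$$e(x)=-\frac{\big(\sin(\pi x_1/r),\,\sin(\pi x_2/r)\big)}{\big\|\big(\sin(\pi x_1/r),\,\sin(\pi x_2/r)\big)\big\|},\qquad b(x)=\big(\Sigma(e_1(x)),\Sigma(e_2(x))\big).$$
For $\xi\notin r\Z$ let $\varsigma(\xi)=-\sgn\sin(\pi\xi/r)$. This is the direction from $\xi$ to the nearest even multiple of $r$. From $2d_i/r\leq|\sin(\pi x_i/r)|\leq\pi d_i/r$ we get $|e_i|\geq\sqrt2\,d_i/(\pi d)$. As $\sqrt2/(4\pi)>1/10$, it follows that
\begin{equation}\label{full}
b_i(x)=\varsigma(x_i)\qquad\mbox{whenever } x\in U_r \mbox{ and } d_i(x)\geq d(x)/4 .
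\end{equation}

We first find a bounded scalar feedback that reproduces $b$ along every H\"older curve, except at very few times.

\begin{lemma}\label{lift}
Let $0<r<1$ and let $k\geq1$ be an integer. There is a Borel function $W:R\times U_r\to[-M,M]$ with the following properties.
\begin{itemize}
\item[(a)] $W$ is of class $C^\infty$ near each point $(s,x)$ for which $s$ is not a dyadic rational.
\item[(b)] If $J$ is an interval with $|J|\leq1$, and $x:J\to R^2$ satisfies $|x(s)-x(t)|_\infty\leq3|s-t|^{1/k}$ for all $s,t\in J$, then for every $\rho>0$,
$$\Big|\big\{s\in J:\ 0<d(x(s))\leq\rho,\ \ g_0(W(s,x(s)))\neq b(x(s))\big\}\Big|\leq(\eps\rho)^k .$$
\end{itemize}
\end{lemma}

\begin{proof}
\textbf{Step 1.} We construct $W$.

The sets $A_j=\{2^{-j-1}\leq d\leq2^{-j}\}$, $j\geq1$, cover $U_r$. Choose $r\Z^2$-periodic $C^\infty$ functions $\chi_j:R^2\to[0,1]$ that equal $1$ on $A_j$ and vanish outside $\{2^{-j-2}<d<2^{-j+1}\}$. This family is locally finite in $U_r$, and $\chi_i=0$ on $A_j$ if $|i-j|\geq2$.

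Let $N_0,N_1,\ldots$ be integers, to be chosen in Step 2, with $N_0\geq2$ and $N_{j+1}\geq2N_j$. Let $\xi_j(s)\in[0,1)$ be the number whose binary digits are the digits of $s$ in positions $N_j+1,\ldots,2N_j$, that is,
$$\xi_j(s)=2^{-N_j}\big(\lfloor4^{N_j}s\rfloor \bmod 2^{N_j}\big).$$
Different indices $j$ use disjoint blocks of digits. For $x\in U_r$ put
$$\vartheta(s,x)=\sum_{j\geq1}\chi_j(x)\xi_j(s)\in[0,3],\qquad\lambda(x)=\sum_{j\geq1}2^{-N_j}\chi_j(x)\in(0,1).$$

Let $\beta_0:R\to[0,1]$ be of class $C^\infty$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. The function
$$\beta(\xi,\lambda)=\lfloor\xi\rfloor+\beta_0\big((\xi-\lfloor\xi\rfloor)/\lambda\big)$$
is of class $C^\infty$ on $R\times(0,1)$. It satisfies $\beta(\xi+1,\lambda)=\beta(\xi,\lambda)+1$ and $|\beta(\xi,\lambda)-\xi|\leq1$, and it is an integer unless $\xi\in(0,\lambda)+\Z$. Write $e(x)=(\cos2\pi\theta(x),\sin2\pi\theta(x))$, where $\theta(x)$ is determined modulo $1$, and define
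$$W(s,x)=2\pi\big[\theta(x)+\beta\big(\vartheta(s,x)-\theta(x),\lambda(x)\big)\big].$$
This value does not depend on the choice of $\theta(x)$. Since $\theta$ has smooth local branches and each $\xi_j$ is constant near a nondyadic time, (a) holds. Also $|W|\leq2\pi(\vartheta+1)\leq8\pi<M$, and
\begin{equation}\label{bad}
g_0(W(s,x))\neq b(x)\quad\Longrightarrow\quad\dist\big(\vartheta(s,x)-\theta(x),\Z\big)\leq\lambda(x).
\end{equation}

\textbf{Step 2.} We choose the integers $N_j$ and prove (b).

The denominator in the definition of $e$ is bounded away from zero on $A_j$, so $e$ is Lipschitz there. Hence $\vartheta(s,\cdot)-\theta:A_j\to R/\Z$ has a Lipschitz constant $L_j$, with respect to $|\cdot|_\infty$, that depends neither on $s$ nor on the integers $N_i$. We may therefore choose these integers so that
\begin{equation}\label{Nj}
2(7+6L_j)\,2^{-N_{j-1}/k}\leq\tfrac12\big(\eps2^{-j-1}\big)^k\qquad\mbox{for all } j\geq1 .
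\end{equation}

Let $x$ be a curve as in (b). Fix $j\geq 1$, put $h=2^{-N_{j-1}}$, and let $F_j$ be the set of $s\in J$ with $x(s)\in A_j$ and $g_0(W(s,x(s)))\neq b(x(s))$. Consider a dyadic interval $Q$ of length $h$ containing some $s_0\in F_j$, and put $\bar x=x(s_0)$. Since $\lambda\leq3h$ on $A_j$, it follows from (\ref{bad}) that every $s\in F_j\cap Q$ satisfies
\begin{equation}\label{arc}
\dist\big(\vartheta(s,\bar x)-\theta(\bar x),\Z\big)\leq3h+3L_jh^{1/k}.
\end{equation}
Let the digits of $s$ in positions $N_j+1,\ldots,2N_j$ vary, and keep all the others fixed. Then $s$ stays in $Q$. Because $\chi_j(\bar x)=1$, the number $\vartheta(s,\bar x)-\theta(\bar x)$ runs once through $2^{N_j}$ equally spaced points of $R/\Z$. So (\ref{arc}) holds on a subset of $Q$ of relative measure at most
$$6h+6L_jh^{1/k}+2^{-N_j}\leq(7+6L_j)h^{1/k}.$$
The dyadic intervals of length $h$ that meet $J$ have total length at most $2$. By (\ref{Nj}), $|F_j|\leq\frac12(\eps2^{-j-1})^k$. Summing over the $j$ with $2^{-j-1}\leq\rho$ yields (b).
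\end{proof}

Next we show that a curve that follows $b$ in this approximate sense comes to rest, wherever it starts.

\begin{lemma}\label{rest}
Let $0<q\leq1$, $0<\tau\leq1$ and $r=10^{-4}\tau$. Let $x:[0,\tau]\to R^2$ satisfy $\D x=v$ with $|v|_\infty\leq1+\eps$ a.e., and put
$$E_\rho=\big\{s\in[0,\tau]:\ 0<d(x(s))\leq\rho,\ \ |v(s)-b(x(s))|_\infty>\eps\big\}.$$
Assume that
\begin{equation}\label{few}
|E_r|^q\leq\eps r\qquad\mbox{and}\qquad\big|E_\rho\cap[r,\tau]\big|^q\leq\eps\rho\quad\mbox{for } 0<\rho\leq r .
\end{equation}
Then there is an interval of length $\tau/10$ on which $x$ is constant and $|v|_\infty\leq3/10$ a.e.
\end{lemma}

\begin{proof}
Call each interval $[jr+r/8,(j+1)r-r/8]$, $j\in\Z$, a \emph{gate}. The sign $\varsigma$ is constant on a gate. Since $d\leq r/2$, (\ref{full}) shows that
\begin{equation}\label{gate}
\varsigma(x_i(s))\,v_i(s)\geq1-\eps\qquad\mbox{if $x_i(s)$ lies in a gate and } s\notin E_r .
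\end{equation}

\textbf{Step 1.} We show that $|x(s)-x(0)|_\infty\leq9r/4$ on $[0,\tau]$.

Fix $i$, and let $c$ be the largest element of $2r\Z-r/2$ with $c+r/4\leq x_i(0)$. Then $c>x_i(0)-9r/4$, and $[c,c+r/4]$ lies in a gate on which $\varsigma=1$. Suppose that $x_i$ reaches $c$, for the first time at $t$. Let $a<t$ be the last earlier time with $x_i(a)=c+r/4$. By (\ref{gate}), Lemma \ref{frac}(iii) applies with $B=0$ and gives $(t-a)^q\leq4\eps r$. But (\ref{holder}) gives $(t-a)^q\geq r/12$, a contradiction. Thus $x_i>c$. The upper bound is symmetric.

\textbf{Step 2.} We find a point $p\in r\Z^2$ and a closed interval $J\subset[0,\tau]$ of length $\tau/4$ on which $|x-p|_\infty\leq r/4$.

Suppose that $x_i$ stays in one gate, with sign $\varsigma$, during $[a,t]$. Apply Lemma \ref{frac}(iii) to $\varsigma x_i$ with $B=9r/2$, and then Lemma \ref{frac}(i). We get
\begin{equation}\label{oneway}
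t-a\leq(t-a)^q<10r,\qquad\varsigma\,\big(x_i(t)-x_i(a)\big)\geq-33\eps r>-r/8 .
\end{equation}
So a visit to a gate is short, and during it $x_i$ cannot move by $r/8$ toward the adjacent odd multiple of $r$.

Let $t_i$ be the first time at which $x_i$ is at distance at least $r/4$ from all odd multiples of $r$, and let $t_i=\tau$ if there is no such time. Then $d_i(x)<r/4$ on $[0,t_i)$. If $t_i+10r\leq\tau$, then $x_i$ comes within $r/8$ of an even multiple of $r$ during $[t_i,t_i+10r]$. Otherwise $x_i(t_i)$ lies in a gate, which $x_i$ must leave during this interval by (\ref{oneway}). It can only leave through the end next to the odd multiple, and (\ref{oneway}) forbids that. Once $x_i$ is within $r/8$ of an even multiple, (\ref{oneway}) keeps it within $r/4$ of that multiple.

Hence $d(x(s))\leq r/4$ outside the two intervals $[t_i,t_i+10r]$, $i=1,2$. The rest of $[0,\tau]$ has at most three components and measure at least $\tau-20r$, so it contains a closed interval $J$ of length $\tau/4$. By continuity, the lattice point $p$ nearest to $x(s)$ is the same for all $s\in J$. Note that $d_i(x)=|x_i-p_i|$ on $J$, and that $|x-p|_\infty\leq5r$ on $[0,\tau]$ by Step 1.

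\textbf{Step 3.} Let $J_0$ be the closed interval of length $\tau/10$ with the same midpoint as $J$. We show that
\begin{equation}\label{barrier}
|x(s)-p|_\infty\leq\tfrac1{10}\dist(s,J_0)\qquad\mbox{for all } s\in[0,\tau].
\end{equation}

Suppose that the left side minus the right side has a positive maximum, attained at $t_0$. Then $\dist(t_0,J_0)\leq50r$, so $[t_0-2r,t_0+2r]\subset J\cap[r,\tau]$. Put $\rho=|x(t_0)-p|_\infty\in(0,r/4]$. By maximality,
\begin{equation}\label{cone}
|x(s)-p|_\infty\leq\rho+\tfrac1{10}|s-t_0|\qquad\mbox{for all } s\in[0,\tau].
\end{equation}
On $J_1=[t_0-5\rho,t_0+5\rho]\subset J\cap[r,\tau]$ we thus have $d(x)\leq2\rho$, and the set $E=E_{2\rho}\cap J_1$ satisfies $|E|^q\leq2\eps\rho$.

Choose $i$ with $|x_i(t_0)-p_i|=\rho$, and put $\varsigma=\varsigma(x_i(t_0))$ and $y=\varsigma\,(x_i-p_i)$. By (\ref{full}), we have $\varsigma v_i(s)\geq1-\eps$ at every $s\in J_1\setminus E$ at which $y(s)$ has the sign of $y(t_0)$ and $|y(s)|\geq\rho/2$. There are two cases.

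\emph{Case 1: $y(t_0)=-\rho$, so that $p$ attracts in this coordinate.} Put $a=t_0-(\rho/6)^{1/q}\in J_1$. By (\ref{holder}), $y\leq-\rho/2$ on $[a,t_0]$. By (\ref{cone}), $y(t_0)-y(s)\leq\frac1{10}(t_0-s)$ for $s\leq t_0$. Lemma \ref{frac}(iii) with $B=0$ gives $\rho/6\leq8\eps\rho$, which is false.

\emph{Case 2: $y(t_0)=\rho$, so that $p$ repels in this coordinate.} Put $t=t_0+(5\rho)^{1/q}\in J_1$. If $y$ reached $\rho/2$ during $[t_0,t]$, then Lemma \ref{frac}(i), applied from $t_0$ to the first such time, would give $\rho/2\leq21\eps\rho$. Hence $y>\rho/2$ on $[t_0,t]$. By (\ref{cone}), $y(t)-y(s)\leq2\rho+\frac1{10}(t-s)$ for $s\leq t_0$. Lemma \ref{frac}(iii) with $B=2\rho$ gives $5\rho\leq4\rho+8\eps\rho$, which is false too.

This proves (\ref{barrier}). In particular, $x=p$ on $J_0$.

\textbf{Step 4.} We estimate $v$ on $J_0$.

Let $t\in J_0$ be a Lebesgue point of $v$. By (\ref{barrier}), Lemma \ref{frac}(ii) applies to $\pm x_1$ and $\pm x_2$ with $B=0$. So, for all small $\Delta>0$,
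$$\frac1{\Gamma(q)}\Big|\int_0^1\xi^{q-1}v(t-\Delta\xi)\,d\xi\Big|_\infty=\Delta^{-q}\big|\I_{t-\Delta}^qv(t)\big|_\infty\leq\frac3{10}.$$
As $\Delta\to0$, the uniformly bounded functions $\xi\mapsto v(t-\Delta\xi)$ converge in measure to the constant $v(t)$. The left side therefore tends to $|v(t)|_\infty/\Gamma(1+q)\geq|v(t)|_\infty$.
\end{proof}

For an admissible pair and a time shift $c\in R$, consider the following system, in which $x(0)\in R^2$ is free:
\begin{equation}\label{S}
\big\|\D x(s)-g_0(w(s))\big\|\leq\eps,\qquad\sigma(c+s,x(s))\,w(s)=\omega(c+s,x(s))\qquad\mbox{for a.e. } s\in[0,T].
\end{equation}

\begin{theorem}\label{core}
\begin{itemize}
\item[(i)] There is an admissible pair such that (\ref{S}) with $c=0$ has no solution $(x,w)$ for any $q\in(0,1]$ and any $T>0$.
\item[(ii)] Given $q\in(0,1]$ and $T>0$, there is an admissible pair such that (\ref{S}) has no solution for any $c\in R$.
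\end{itemize}
\end{theorem}

\begin{proof}
(i) Define
$$\tau_1=1,\qquad r_k=10^{-4}\tau_k,\qquad\tau_{k+1}=(\eps r_k/2)^k\qquad(k\geq1).$$
Then $\tau_{k+1}<r_k$ and $\tau_k\downarrow0$. Let $W_k$ be given by Lemma \ref{lift} for $r_k$ and $k$. Let $O_k$ be the open set of points of $(\tau_{k+1},\tau_k)\times U_{r_k}$ near which $W_k$ is of class $C^\infty$. The sets $O_k$ are disjoint. Let $(\sigma,\omega)$ be given by Lemma \ref{smooth} for $O=\bigcup_kO_k$, with $W=W_k$ on $O_k$.

Suppose that $(x,w)$ solves (\ref{S}) for some $q$ and $T$, and put $v=\D x$. By (\ref{g0}),
\begin{equation}\label{speed}
1-\eps\leq|v|_\infty\leq1+\eps\quad\mbox{a.e.}
\end{equation}
Choose $k\geq1/q$ with $\tau_k\leq T$, and put $\tau=\tau_k$ and $r=r_k$. By (\ref{holder}), Lemma \ref{lift}(b) applies to $x$ on $[0,\tau]$. By Lemma \ref{lift}(a), for a.e. $s\in(\tau_{k+1},\tau)$ with $d(x(s))>0$ we have $(s,x(s))\in O_k$, and hence $w(s)=W_k(s,x(s))$. Thus the sets of Lemma \ref{rest} satisfy
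$$\big|E_\rho\cap[\tau_{k+1},\tau]\big|\leq(\eps\rho)^k,\qquad|E_r|=|E_{r/2}|\leq2(\eps r/2)^k\leq(\eps r)^k .$$
Since $kq\geq1$, (\ref{few}) holds. The conclusion of Lemma \ref{rest} contradicts (\ref{speed}).

(ii) Take $k\geq1/q$, $\tau=\min\{T,1\}$ and $r=10^{-4}\tau$. Let $W$ be given by Lemma \ref{lift}, and apply Lemma \ref{smooth} on the set of all points of $R\times U_r$ near which $W$ is of class $C^\infty$. If $(x,w)$ solves (\ref{S}), then Lemma \ref{lift}(b), applied to $s\mapsto x(s-c)$ on $[c,c+\tau]$, gives $|E_\rho|\leq(\eps\rho)^k$ for all $\rho>0$. Again Lemma \ref{rest} contradicts (\ref{speed}).
\end{proof}

\section{The solvability threshold of NFDQVI}

In this section the state lies in $R^n$ and the control in $R^m$. We use the following hypotheses.
\begin{enumerate}
\item[(H$_1$)] $\Omega\subset R^m$ is nonempty, compact and convex, and $G:I\times R^n\times\Omega\to R^m$ satisfies
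\begin{gather*}
\|G(s,x,u)-G(s',x',u')\|\leq l_G\big(|s-s'|+\|x-x'\|+\|u-u'\|\big),\\
\langle G(s,x,u)-G(s,x,u'),u-u'\rangle\geq\eta_G\|u-u'\|^2 .
\end{gather*}
\item[(H$_2$)] $K:\Omega\to2^\Omega$ has nonempty closed convex values, and $\|P_{K(u)}z-P_{K(u')}z\|\leq l_K\|u-u'\|$ for all $u,u'\in\Omega$ and $z\in R^m$.
\item[(H$_3$)] $f$ and $g$ are continuous, Lipschitz in $(x,u)$ uniformly in $s$, and bounded on $I\times R^n$ and $I\times R^n\times\Omega$, respectively.
\item[(H$_4$)] $\psi:C(I,R^n)\to R^n$ is Lipschitz for the supremum norm, with a constant $l_\psi<1$.
\end{enumerate}

\begin{remark}\label{static}
Hypotheses (H$_1$)--(H$_3$) imply those imposed on $G$, $K$, $f$ and $g$ in \cite[Section 3]{Wu}, apart from (\ref{small}). Under (H$_1$) and (H$_2$), $\SOL(s,x)$ is the fixed point set of the mapping $u\mapsto P_{K(u)}(u-G(s,x,u))$ of $\Omega$ into itself, which is jointly continuous in $(s,x,u)$. So $\SOL$ has a closed graph and, by Brouwer's theorem, nonempty values, whatever the size of $l_K$.
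\end{remark}

We now state the main result.

\begin{theorem}\label{main}
Let $0<\eta_G<l_G$, $l_K\geq\eta_G/l_G$, $n=2$ and $f=0$. There are a box $\Omega$, a moving set $K(u)=K_0+\phi(u)$ and mappings $G$ and $g=g(u)$, with $\phi$, $G$ and $g$ of class $C^\infty$, that have the following property. For every $q\in(0,1]$ and every $T>0$, hypotheses (H$_1$)--(H$_3$) hold and NFDQVI (\ref{P}) has no $\eps$-solution. In particular, it has no solution for any $x_0$ and any $\psi$. Moreover:
\begin{itemize}
\item[(i)] one can take $m=2$, $\phi$ linear, $G$ affine in $u$ and $g(u)=g_0(u_1)$;
\item[(ii)] if $l_K>\eta_G/l_G$, one can instead take $m=6$, $g$ linear and $G(s,x,u)=G_0(s,x)+Au$ with a constant matrix $A$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $\eta=\eta_G$, $l=l_G$, $\kappa=\eta/l$ and $\nu=\sqrt{l^2-\eta^2}$. The linear form
$$\ell(u)=\eta l^{-2}(\nu u_1+\eta u_2)$$
has norm $\kappa$, and
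\begin{equation}\label{line}
\ell(u)-u_2=\nu l^{-2}(\eta u_1-\nu u_2).
\end{equation}
Let $(\sigma,\omega)$ be the pair of Theorem \ref{core}(i). Multiplying it by a positive constant does not change (\ref{S}). So we may assume that $\sigma\leq1$ and $|\omega|\leq1$, and that the Lipschitz constants of $\sigma$ and $\omega$ are as small as we wish.

(i) Put
\begin{gather*}
\Omega=[-M,M]\times[-\eta M/\nu,\eta M/\nu],\qquad K(u)=[-M,M]\times\{\ell(u)\},\qquad g(u)=g_0(u_1),\\
G(s,x,u)=\eta u+(1-\sigma(s,x))\,\nu\,(-u_2,u_1)-\eta\,(\omega(s,x),0).
\end{gather*}
On $\Omega$ we have $|\ell|\leq\eta l^{-2}M(\nu+\eta^2/\nu)=\eta M/\nu$, so $K(u)\subset\Omega$. Since $P_{K(u)}z=(P_{[-M,M]}z_1,\ell(u))$, (H$_2$) holds with the constant $\kappa\leq l_K$. The linear part of $G(s,x,\cdot)$ is $\eta$ times the identity plus a skew-symmetric matrix, and its norm is $\sqrt{\eta^2+(1-\sigma)^2\nu^2}\leq l$. As $\Omega$ is bounded, $G$ is also $l$-Lipschitz in $(s,x)$ once the Lipschitz constants of $\sigma$ and $\omega$ are small. Hence (H$_1$) holds, and (H$_3$) is clear.

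Let $u\in\SOL(s,x)$. Then $u_2=\ell(u)$, so $\nu u_2=\eta u_1$ by (\ref{line}). The first component of $G(s,x,u)$ is therefore $\eta(\sigma u_1-\omega)$, and (\ref{QVI}) and (\ref{scalarVI}) give $\sigma u_1=\omega$. Thus any $\eps$-solution $(x,u)$ would yield a solution $(x,u_1)$ of (\ref{S}) with $c=0$, contrary to Theorem \ref{core}(i).

(ii) Let $0<\delta\leq1$ and $M'=(2M+1)/(1-\kappa^2)$. Put
\begin{gather*}
\Omega=[-M,M]\times[-M',M']\times[-1,1]^4,\qquad g(u)=\delta^{-1}(u_3,u_4),\\
K(u)=[-M,M]\times\{\ell(u)-\delta(u_5u_1-u_6)\}\times\{\delta g_0(u_1)\}\times[-1,1]^2,\\
G(s,x,u)=\eta u+\nu\,(-u_2,u_1,0,0,0,0)-\eta\,(0,0,0,0,\sigma(s,x),\omega(s,x)).
\end{gather*}
On $\Omega$ we have $|\ell(u)|+\delta|u_5u_1-u_6|\leq M+\kappa^2M'+M+1=M'$, so $K(u)\subset\Omega$. Hypotheses (H$_1$) and (H$_3$) hold as before. Only the second, third and fourth components of $P_{K(u)}z$ depend on $u$, and together they are $(\kappa+C\delta)$-Lipschitz on $\Omega$, with $C$ independent of $\delta$. So (H$_2$) holds if $\delta$ is small enough.

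Let $u\in\SOL(s,x)$. Since $K(u)$ is a product, (\ref{QVI}) holds in each coordinate separately. The last two coordinates give $u_5=\sigma$ and $u_6=\omega$. The constraint $u\in K(u)$ gives $g(u)=g_0(u_1)$ and, by (\ref{line}),
$$\eta u_1-\nu u_2=\delta l^2\nu^{-1}(\sigma u_1-\omega).$$
The left side is the first component of $G(s,x,u)$. Hence $\sigma u_1=\omega$ by (\ref{scalarVI}), and we conclude as in (i).
\end{proof}

\begin{remark}
(a) The systems of Theorem \ref{main} remain unsolvable when $f+g$ is changed by at most $\eps$ in the supremum norm, because a solution of the perturbed system is an $\eps$-solution of the original one. Their H-U inequality systems have no solutions for $\varepsilon\leq\eps$.

(b) A constant curve, with any measurable selection of $\SOL$, is a $\sqrt2$-solution. So the lower bound $\eps$, which we have not optimized, is sharp up to an absolute factor for all $q$ and $T$.

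(c) A small Lipschitz constant of $g$ does not help. For $\alpha>0$, replace $g$ by $\alpha g$ and $(\sigma,\omega)$ by a small multiple of $(\sigma,\omega)(s,x/\alpha)$. The theorem then holds with $\alpha\eps$ in place of $\eps$.
\end{remark}

The next result shows that the restrictions on $l_K$ in Theorem \ref{main} are necessary, and that at $l_K=\eta_G/l_G$ the state dimension cannot be lowered. It combines the contraction estimate of Nesterov and Scrimali \cite{NS} with the standard argument for convex-valued inclusions used in \cite{PS}.

\begin{theorem}\label{positive}
Let (H$_1$)--(H$_4$) hold. Then NFDQVI (\ref{P}) has a solution if $l_K<\eta_G/l_G$. It also has a solution if $l_K=\eta_G/l_G$ and either $n=1$ or $g$ is affine in $u$.
\end{theorem}

\begin{proof}
\textbf{Step 1.} We show that $F(s,x)=f(s,x)+g(s,x,\SOL(s,x))$ is convex.

Fix $(s,x)$ and omit it from the notation. For $u\in\Omega$, let $\Phi(u)$ be the unique solution of the strongly monotone variational inequality for $G$ on the set $K(u)$. Then $\SOL$ is the fixed point set of $\Phi$. Put $a=\Phi(u)$, $a'=\Phi(u')$ and $z=P_{K(u')}(a-\varrho G(a))$, where $\varrho>0$. Since $a=P_{K(u)}(a-\varrho G(a))$, we have $\|z-a\|\leq l_K\|u-u'\|$. The inequalities
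$$\langle z-a+\varrho G(a),a'-z\rangle\geq0,\qquad\langle G(a'),z-a'\rangle\geq0$$
give $\langle G(a)-G(a'),z-a'\rangle\leq\varrho^{-1}(\operatorname{diam}\Omega)^2$. Hence
$$\eta_G\|a-a'\|^2\leq l_Gl_K\|a-a'\|\,\|u-u'\|+\varrho^{-1}(\operatorname{diam}\Omega)^2 .$$
Letting $\varrho\to\infty$ shows that $\Phi$ is $(l_Gl_K/\eta_G)$-Lipschitz. If $l_K<\eta_G/l_G$, then $\SOL$ is a point. If $l_K=\eta_G/l_G$, then $\SOL$ is convex, being the fixed point set of a nonexpansive mapping on a convex subset of a Euclidean space. Its image under $g$ is then convex if $g$ is affine, and is an interval if $n=1$.

\textbf{Step 2.} We apply a fixed point theorem.

By Remark \ref{static}, $F$ has nonempty values and a closed graph, and by (H$_3$) it is bounded by some constant $B$. For $R_0>0$, the set
$$X=\{c+\I_0^qv:\ c\in R^n,\ \|c\|\leq R_0,\ \|v\|\leq B\mbox{ a.e.}\}$$
is convex and compact in $C(I,R^n)$. For $x\in X$, let $\Psi(x)$ consist of the functions $x_0+\psi(x)+\I_0^qv$, where $v$ is a measurable selection of $F(\cdot,x(\cdot))$. This set is nonempty and convex. It lies in $X$ if $R_0$ is large, because
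$$\|x_0+\psi(x)\|\leq\|x_0+\psi(0)\|+l_\psi\big(R_0+BT^q/\Gamma(1+q)\big).$$
If $x_j\to x$ and $v_j$ are corresponding selections, then a subsequence of $v_j$ converges weakly$^*$ in $L^\infty$ to some $v$, and $\I_0^qv_j\to\I_0^qv$ pointwise along it. By Mazur's lemma and Step 1, $v$ is a selection of $F(\cdot,x(\cdot))$. So $\Psi$ has a closed graph, and the Kakutani--Fan theorem gives a fixed point $x=x_0+\psi(x)+\I_0^qv$. Finally, Filippov's measurable selection lemma provides a measurable $u$ with $u(s)\in\SOL(s,x(s))$ and $v=f(\cdot,x)+g(\cdot,x,u)$ a.e. (see \cite{AF} for these two results).
\end{proof}

\begin{corollary}\label{threshold}
Fix $q\in(0,1]$, $T>0$, $n\geq2$, $0<\eta_G<l_G$ and $l_K\geq0$. Consider all problems (\ref{P}), with $m$ arbitrary, that satisfy (H$_1$)--(H$_4$) with these constants.
\begin{itemize}
\item[(i)] All of them are solvable if and only if $l_K<\eta_G/l_G$.
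\item[(ii)] All of those with $g$ affine in $u$ are solvable if and only if $l_K\leq\eta_G/l_G$.
\end{itemize}
Both statements remain true if solvability is replaced by the existence of an $\varepsilon$-solution for every $\varepsilon>0$.
\end{corollary}

\begin{proof}
Combine Theorems \ref{main} and \ref{positive}. For $n>2$, add state variables with zero right-hand side.
\end{proof}

\section{Applications}

In the two models of \cite[Section 5]{Wu}, the operator of the QVI does not depend explicitly on time. We therefore use a third state variable as a clock. Its initial value is not prescribed, which is why Theorem \ref{core}(ii) allows a shift.

Fix $q\in(0,1]$ and $T>0$, and let $(\sigma,\omega)$ be the pair of Theorem \ref{core}(ii). For $x\in R^3$ write $\hat\sigma(x)=\sigma(x_3,(x_1,x_2))$ and $\hat\omega(x)=\omega(x_3,(x_1,x_2))$. Put $\varpi(\xi)=P_{[-M,M]}(\xi-27)$. Both models will have the state equations
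\begin{equation}\label{state}
\D x_1=\Sigma(\cos(u_1-27)),\qquad\D x_2=\Sigma(\sin(u_2-27)),\qquad\D x_3=\frac{s^{1-q}}{\Gamma(2-q)} .
\end{equation}

\subsection{A multi-agent optimization problem}

Consider three agents, where agent $j$ has the scalar state $x_j$ and the scalar strategy $u_j$. The strategy sets are $K_1=[1,53]$, $K_2=[u_1,u_1+1]$ and $K_3=[0,1]$. The costs are
$$\Theta_1=\tfrac12(u_1-u_2)^2+\hat\sigma(x)\int_{27}^{u_1}\varpi(\xi)\,d\xi-\hat\omega(x)u_1,\qquad\Theta_2=\tfrac12(u_1+u_2)^2,\qquad\Theta_3=\tfrac12u_3^2 .$$
Each $\Theta_j$ is convex and continuously differentiable in $u_j$. For a frozen state $x$, the generalized Nash equilibria are therefore the solutions of the QVI on $K_1\times K_2\times K_3$ with the operator
\begin{equation}\label{game}
G(x,u)=\big(u_1-u_2+\hat\sigma(x)\varpi(u_1)-\hat\omega(x),\ \ u_1+u_2,\ \ u_3\big).
\end{equation}
Following the QVI formulation in \cite[Section 5.1]{Wu}, we call $(x,u)$ an equilibrium path if $u$ is measurable, (\ref{state}) holds, and $u(s)$ is an equilibrium for the state $x(s)$ at a.e. $s\in I$.

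\begin{theorem}\label{MAOP}
The operator (\ref{game}) is globally Lipschitz and strongly monotone in $u$, and the game has an equilibrium at every state. Nevertheless, there is no equilibrium path on $[0,T]$ from any initial state. In particular, none satisfies a condition $x_j(0)=x_{0j}+\frac{a_j}T\int_0^Tx_j(s)\,ds$, whatever the numbers $x_{0j}$ and $a_j$.
\end{theorem}

\begin{proof}
The functions $\hat\sigma$, $\hat\omega$ and $\varpi$ are bounded and Lipschitz, $\hat\sigma\geq0$, and $\varpi$ is nondecreasing. So $G$ is Lipschitz, and strongly monotone with constant $1$. At a feasible point we have $u_1+u_2>0$, so agent 2 is optimal exactly when $u_2=u_1$. By (\ref{scalarVI}), the equilibria are then the points $(27+w,27+w,0)$ with $|w|\leq M$ and $\hat\sigma(x)w=\hat\omega(x)$. Such a point exists for every $x$.

Along an equilibrium path, the last equation of (\ref{state}) gives $x_3(s)=x_3(0)+s$. Hence $(x_1,x_2)$ and $w=u_1-27$ solve (\ref{S}) with $c=x_3(0)$. This contradicts Theorem \ref{core}(ii).
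\end{proof}

\subsection{A price control problem}

Consider two commodities whose prices are restricted by $1\leq u_1\leq53$ and $u_1\leq u_2\leq u_1+1$. Let the excess supplies be the first two components of (\ref{game}), and let the outside force $x$ obey (\ref{state}). The market is in equilibrium if each excess supply is nonnegative when the price is at its floor, nonpositive when it is at its ceiling, and zero in between. This is a model of the type studied in \cite[Section 5.2]{Wu}: the excess supply is Lipschitz and strongly monotone, and each price range is a fixed interval shifted by a Lipschitz function of the other price. The smallness condition on that shift is not imposed.

\begin{theorem}\label{PCP}
This market has equilibrium prices for every value of the outside force. But no measurable price path keeps it in equilibrium a.e. on $[0,T]$, for any $x(0)$. In particular, the problem is unsolvable under every multipoint condition $x(0)=x_0+\sum_i\iota_ix(t_i)$.
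\end{theorem}

\begin{proof}
The prices $(u_1,u_2)$ are in equilibrium exactly when $(u_1,u_2,0)$ solves the QVI with the operator (\ref{game}). Now apply Theorem \ref{MAOP}.
\end{proof}

\section{Conclusions}

The smallness condition for NFDQVI (\ref{P}) is needed for existence itself, even in finite dimensions with compact constraints and smooth data. Under (H$_1$)--(H$_4$), every problem with $l_K<\eta_G/l_G$ is solvable. At $l_K=\eta_G/l_G<1$, a single planar system has no exact trajectory and no $10^{-3}$-approximate trajectory, for any order in $(0,1]$, any horizon and any initial value. For control-affine dynamics, the same failure begins immediately above this value.

Two questions are not treated here. Our examples are strongly pseudomonotone, but Theorem \ref{positive} assumes strong monotonicity, so the matching existence statement for merely strongly pseudomonotone operators is not proved. Also, we do not know the largest possible lower bound on the defect, relative to the size of $g$, as a function of $q$.

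\begin{thebibliography}{99}
\bibitem{AC} J.-P. Aubin, A. Cellina, Differential Inclusions, Springer, Berlin, 1984.
\bibitem{AF} J.-P. Aubin, H. Frankowska, Set-Valued Analysis, Birkh\"auser, Boston, 1990.
\bibitem{Bu} C. Bucur, Local density of Caputo-stationary functions in the space of smooth functions, ESAIM Control Optim. Calc. Var. 23 (2017) 1361--1380.
\bibitem{CP} D. Chan, J.-S. Pang, The generalized quasi-variational inequality problem, Math. Oper. Res. 7 (1982) 211--222.
\bibitem{Go} A.N. Godunov, Peano's theorem in Banach spaces, Funct. Anal. Appl. 9 (1975) 53--55.
\bibitem{Gr} M. Gromov, Partial Differential Relations, Springer, Berlin, 1986.
\bibitem{HJ} P. H\'ajek, M. Johanis, On Peano's theorem in Banach spaces, J. Differential Equations 249 (2010) 3342--3351.
\bibitem{IKR} M. Ivanov, M. Krastanov, N. Ribarska, Differential inclusions and quasi-Lyapunov functions, arXiv:2511.06100, 2025.
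\bibitem{KLO} T.D. Ke, N.V. Loi, V. Obukhovskii, Decay solutions for a class of fractional differential variational inequalities, Fract. Calc. Appl. Anal. 18 (2015) 531--553.
\bibitem{NS} Yu. Nesterov, L. Scrimali, Solving strongly monotone variational and quasi-variational inequalities, Discrete Contin. Dyn. Syst. 31 (2011) 1383--1396.
\bibitem{PS} J.-S. Pang, D.E. Stewart, Differential variational inequalities, Math. Program. 113 (2008) 345--424.
\bibitem{W} G. Wachsmuth, Elliptic quasi-variational inequalities under a smallness assumption: uniqueness, differential stability and optimal control, Calc. Var. Partial Differential Equations 59 (2020); arXiv:1909.02934.
\bibitem{WTLH} X. Wang, G.-J. Tang, X.-S. Li, N.-J. Huang, Differential quasi-variational inequalities in finite dimensional spaces, Optimization 64 (2015) 895--907.
\bibitem{Wu} Z.-B. Wu, T. Chen, Q.-G. Zhang, Y. Zeng, N.-J. Huang, Y.-B. Xiao, A new nonlocal fractional differential quasi-variational inequality in Hilbert spaces with applications, arXiv preprint, 2025.
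\end{thebibliography}

\end{document}
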